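# Parametric inference of a hidden CIR process with an unknown boundary rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler scheme of the Cox–Ingersoll–Ross (CIR) process takes negative values, so it has to be completed by a boundary rule. We ask how well its parameters can be estimated when the process is hidden by log chi-squared noise and the rule is unknown. The minimax rate is $n^{-1/2}(\log n)^{\kappa/\sigma^2}$, up to powers of $\log\log n$, where $\kappa$ is the speed of mean reversion and $\sigma$ the volatility of volatility. It is attained by a closed-form deconvolution estimator, which has no tuning parameter and yields asymptotic confidence regions. The lower bound also rules out $\sqrt n$-consistency for general hidden discrete-time diffusions specified only on a half-line.

## 1. Introduction

Consider the stochastic volatility model

$$
\begin{cases}
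R_i=e^{X_i/2}\,\xi_i,\\
X_{i+1}=X_i+\kappa(\mu-X_i)\Delta+\sigma\sqrt{\Delta X_i}\,\eta_{i+1}\quad\text{if }X_i>0,
\end{cases}\tag{1}
$$

where the $\xi_i,\eta_i$ are independent standard Gaussian variables, $\Delta$ is known, and only $R_1,\dots,R_{n+1}$ are observed. After taking logarithms of squares, this is a discrete-time version of the process of Cox et al. (1985), observed with additive noise. It is the main example of El Kolei and Pelgrin (2015).

The recursion is incomplete. A Gaussian step lands below zero with positive probability, even under Feller's condition, and the next square root is then undefined. Absorption, reflection and several truncations are in use as repairs (Lord et al., 2010). This raises a question: *how well can $\theta=(\kappa,\mu,\sigma^2)$ be estimated without knowing what the process does below zero?*

Without noise, one would discard the transitions that start below zero. With noise, these transitions cannot be recognized. We prove that the optimal rate becomes

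$$
r_n(\theta)=\frac{(\log n)^{\kappa/\sigma^2}}{\sqrt n},\tag{2}
$$

up to powers of $\log\log n$. The effective sample size is essentially the number of visits of the hidden process above the level $\log\log n$. The exponent does not depend on $\mu$, so the loss persists however rare the negative values are.

**Earlier work.** The contrasts of El Kolei (2013) and El Kolei and Pelgrin (2015), built on the method of Comte et al. (2010), require the stationary density. In (1) this density depends on the boundary rule. The gamma density belongs to the continuous-time process.

The closest results are those of Butucea and Taupin (2008) for regression and of Dedecker et al. (2014) for autoregression. They deconvolve a weighted least squares criterion, and we take this idea from them. To avoid a bad part of the state space, Butucea and Taupin (Examples 5 and 6) use smooth, compactly supported weights. This gives the parametric rate for ordinary smooth noise. For the present noise, their bound has the form $\exp\{-b(\log n)^r\}$ with $r<1$, up to logarithmic factors, which is slower than any power of $n$. We use a weight that moves to infinity with $n$, and we prove that the remaining loss is unavoidable.

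The reliance on extreme states recalls identification at infinity in selection models (Chamberlain, 1986; Andrews and Schafgans, 1998). Our lower bound splits a signed measure between two hypotheses, as in Lepski et al. (1999). It extrapolates by a truncated binomial series, in the spirit of Efron and Thisted (1976). The additional step is to imitate entire positive excursions by paths that stay below zero.

**Organization of this paper.** Section 2 fixes the setting. Section 3 constructs the estimator and states its properties. Section 4 gives a general lower bound and applies it to (1). The proofs are in the Appendix.

## 2. General setting and assumptions

### 2.1 Notations

Put $S_i=R_i^2$, $\zeta=\mathbb E\log\xi_1^2$ and $Y_i=\log S_i-\zeta=X_i+\varepsilon_i$. The noise $\varepsilon_i$ is centered, with variance $\pi^2/2$. Given $X_i=x$, the density of $S_i$ is

$$
f_x(s)=(2\pi s)^{-1/2}e^{-x/2}\exp(-se^{-x}/2),\qquad s>0.
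$$

We use the parameters

$$
\vartheta=(a,\rho,v)=(\kappa\mu\Delta,\ 1-\kappa\Delta,\ \sigma^2\Delta),\qquad c=\frac{2(1-\rho)}v=\frac{2\kappa}{\sigma^2}.
$$

From $x>0$, the next state has law $\mathcal N(a+\rho x,vx)$. From $x\le0$, it has law $K(x,\cdot)$, where $K$ is an unknown Markov kernel called the *boundary rule*. Absorption is the rule that sends every $x\le0$ to $a$.

We write $\ell=\log\log n$ and $\nu_n=(\log n)^{-c}=e^{-c\ell}$, so that $r_n(\theta)=(n\nu_n)^{-1/2}$. The average over $1\le i\le n$ is denoted by $\mathbf P_n$. Throughout, $n$ is large and the constant $C$ may change from line to line.

### 2.2 Assumptions

Fix $M>0$.

- **A0.** $\theta$ belongs to a fixed compact subset $\Theta$ of $(0,1/\Delta)\times(0,\infty)^2$.
- **A1.** $(X_i)$ is a stationary Markov chain with the transitions above, independent of $(\xi_i)$.
- **A2.** $\mathbb E[e^{cX_1};X_0\le0]\le M$ and $\mathbb EX_0^4\le M$.
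- **A3.** $\mathbb ET\le M$, where $T=\min\{i\ge0:0<X_i\le M\}$.

Let $\mathcal M$ be the resulting set of laws. The first part of A2 prevents the rule from creating a heavy right tail. It holds for large $M$ whenever the rule cannot jump above $a$, as with absorption and truncation. Assumption A3 says that the specified region is visited. The rule need not be parametric or smooth, and Feller's condition is not assumed.

## 3. Thresholded deconvolution estimator

### 3.1 The contrast function

**Definition 1.** Let $\lambda=2\log n$, $H_0(y)=1$, $H_1(y)=y$ and $H_2(y)=y^2-\pi^2/2$. Set

$$
w(x)=\int_1^2\exp(-ue^{\ell-x})\,du,\qquad
g_j(s)=\int_1^2\sqrt{\frac{s}{s-u\lambda}}\;H_j\big(\log(s-u\lambda)-\zeta\big)\mathbf 1_{s>u\lambda}\,du .
$$

With $g_j$ evaluated at $S_i$, the contrast is

$$
m_{a,\rho}(i)=\big[(Y_{i+1}-a)^2-\pi^2/2\big]g_0-2\rho(Y_{i+1}-a)g_1+\rho^2g_2 .
$$

For $s>b>0$ we have $\sqrt{s/(s-b)}\,f_x(s)=\exp(-be^{-x}/2)f_x(s-b)$. Since $\mathbb EH_j(x+\varepsilon_1)=x^j$, it follows that

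$$
\mathbb E[g_j(S_i)\mid X_i=x]=x^jw(x),\qquad j=0,1,2.\tag{3}
$$

Thus $\mathbb Em_{a,\rho}=\mathbb E[(X_1-a-\rho X_0)^2w(X_0)]$. The weight satisfies $w\le1/n$ on $(-\infty,0]$ and $w\ge e^{-2}$ on $[\ell,\infty)$.

**Definition 2.** Let $(\hat a,\hat\rho)$ minimize $\mathbf P_nm_{a,\rho}$, that is,

$$
\binom{\hat a}{\hat\rho}=\hat G^{-1}\,\mathbf P_n\binom{Y_{i+1}g_0}{Y_{i+1}g_1},\qquad
\hat G=\mathbf P_n\begin{pmatrix}g_0&g_1\\g_1&g_2\end{pmatrix}.
$$

Put $\hat v=\mathbf P_nm_{\hat a,\hat\rho}/\mathbf P_ng_1$, $\hat\vartheta_n=(\hat a,\hat\rho,\hat v)$ and

$$
\hat\theta_n=\Big(\frac{1-\hat\rho}{\Delta},\ \frac{\hat a}{1-\hat\rho},\ \frac{\hat v}{\Delta}\Big).
$$

If $\hat G$ is not positive definite or a denominator vanishes, the estimator is defined arbitrarily. Only the transitions that start from a return with $R_i^2>2\log n$ are used.

**Remark 1.** No fixed weight supported on $(0,\infty)$ can be deconvolved by Fourier inversion. The Fourier transform of the noise satisfies $|f_\varepsilon^*(t)|=(\cosh\pi t)^{-1/2}$, so integrability of $w^*/f_\varepsilon^*$ forces $w$ to be real analytic. The same obstruction applies to the function $l_\theta$ in the CIR example of El Kolei and Pelgrin (2015), where this noise is treated as ordinary smooth.

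### 3.2 Asymptotic properties

**Theorem 1.** There is a constant $C=C(\Theta,\Delta,M)$ such that

$$
\sup_{\mathbb P\in\mathcal M}\mathbb P\Big(|\hat\theta_n-\theta|>r_n(\theta)(\log\log n)^C\Big)\longrightarrow0 .
$$

*Sketch of proof.* The negative states contribute a bias of order $1/n$ to the estimating equations. Up to powers of $\ell$, these equations have variance $\nu_n/n$ and slope $\nu_n$. The full proof is in Appendix 5.2.

For confidence regions, define

$$
\psi_i(\vartheta)=\big((Y_{i+1}-a)g_0-\rho g_1,\ \ (Y_{i+1}-a)g_1-\rho g_2,\ \ m_{a,\rho}(i)-vg_1\big)'.
$$

With $\hat\psi_i=\psi_i(\hat\vartheta_n)$, set

$$
\hat V=\operatorname{diag}(\hat G,\mathbf P_ng_1),\qquad
\hat\Omega=\frac1n\sum_{i<n}\big(\hat\psi_i\hat\psi_i'+\hat\psi_i\hat\psi_{i+1}'+\hat\psi_{i+1}\hat\psi_i'\big).
$$

**Theorem 2.** Fix $\mathbb P\in\mathcal M$. Suppose that $X_0$ has moments of all orders and that the $\alpha$-mixing coefficients of $(X_i)$ are $O(j^{-\epsilon})$ for some $\epsilon>0$. Then

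$$
\sqrt n\,\hat\Omega^{-1/2}\hat V(\hat\vartheta_n-\vartheta)\xrightarrow{\mathcal L}\mathcal N(0,I_3).
$$

*Sketch of proof.* We approximate $\sum_i\psi_i$ by a martingale and bound its covariance from below. See Appendix 5.3.

## 4. Lower bounds

### 4.1 General hidden diffusions

In this subsection, the chain has any transition density $p_t(x,y)$ for $x>0$ that is positive and continuously differentiable in $t\in[0,t_0]$. It follows an unknown rule for $x\le0$, and the observations are as before.

Fix $a>0$. An *excursion* is a path $\mathbf x=(x_1,\dots,x_\tau,z)$ with $x_1=a$, $x_2,\dots,x_\tau>0$ and $z\le0$. Its density and score are

$$
Q_t(\mathbf x)=p_t(x_1,x_2)\cdots p_t(x_\tau,z),\qquad U_t=\partial_t\log Q_t .
$$

Write $\mathbb P_t$ and $\mathbb E_t$ for the law and expectation of one excursion and its observations. We assume that, uniformly in $t$:

- **B1.** $\mathbb E_te^{\tau/C}\le C$.
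- **B2.** $(\mathbb E_t|U_t|^r)^{1/r}\le Cr^2$ for all $r\ge2$.

For $X_{i+1}=b(X_i)+e^t\sigma(X_i)\eta_{i+1}$, with any measurable $b$ and $\sigma>0$, B2 follows from B1 by Step 2 of Appendix 5.5.

**Theorem 3.** Assume B1 and B2. Let $q_n\to0$ satisfy, for some $A>0$,

$$
q_n\ge(\log n)^{-A},\qquad q_n\ge\sup_t\mathbb P_t\Big(\max_{j\le\tau}S_j>\ell^{-3}\log n\Big).
$$

Put $\delta_n=(nq_n)^{-1/2}\log^{-3}(1/q_n)$. There are rules $K_n^+$ and $K_n^-$ such that the stationary laws of $(R_1,\dots,R_{n+1})$ under $(0,K_n^+)$ and $(\delta_n,K_n^-)$ are at total variation distance $o(1)$.

*Sketch of proof.* Except on large values of $s$, each $f_x$ with $x>0$ is very close to a signed combination of densities $f_u$ with $u\le0$. Products of these combinations imitate the effect of $t$ on an excursion. Their positive and negative parts define the two rules. See Appendix 5.4.

Such a sequence $q_n$ always exists, because B2 makes $t\mapsto Q_t$ continuous in $\mathbb L_1$ on a compact interval. Since $\sqrt n\,\delta_n\to\infty$, no estimator is $\sqrt n$-consistent uniformly over the rules.

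### 4.2 Application: the CIR process

**Theorem 4.** Let $\theta_0$ be interior to $\Theta$ and let $M$ be large enough. There is a constant $C$ such that, for every neighbourhood $\mathcal U$ of $\theta_0$ and each coordinate $j=1,2,3$,

$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathbb P\in\mathcal M:\ \theta\in\mathcal U}
\mathbb P\Big(|\tilde\theta^{(j)}-\theta^{(j)}|\ge r_n(\theta)(\log\log n)^{-C}\Big)\ge\frac12 ,
$$

where the infimum is over all estimators.

The proof is in Appendix 5.5. It shows that the bound holds even if $\kappa\mu$ and $\kappa/\sigma^2$ are known.

**Remark 2.** The simulations of El Kolei and Pelgrin (2015) use a rescaled noise $\beta\varepsilon_i$. Dividing by $\beta$ gives (1) with parameters $(\kappa,\mu/\beta,\sigma^2/\beta)$. The exponent in (2) is then $\beta\kappa/\sigma^2$.

### 4.3 Summary and conclusions

Theorems 1 and 4 show that ignorance of the boundary rule costs the factor $(\log n)^{\kappa/\sigma^2}$. One estimator attains this rate simultaneously for all parameters. We do not determine the exact power of $\log\log n$. The least favourable rules are absorption modified by rare detours below zero. They are discontinuous, and we claim no lower bound for classes of uniformly smooth rules.

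## 5. Appendix

In Sections 5.1 and 5.2, constants are uniform over $\mathcal M$. "With high probability" means with probability tending to one uniformly over $\mathcal M$.

### 5.1 The tail of the hidden process

**Lemma 1.**

(i) Under A0, A1 and the first part of A2, we have $\mathbb Ee^{cX_0/2}\le C$ and, for large $s$,
$$\mathbb P(S_0>s)\le s^{-c}(\log s)^C.$$

(ii) There is an integer $d\le C\log\ell$ such that, for every $x\in(0,M]$ and every interval $I\subset[\ell,\ell+1]$,
$$\mathbb P(X_d\in I\mid X_0=x)\ge|I|\,\ell^{-C}\nu_n .$$

*Proof.* (i) Let $P$ be the transition operator and $\chi(t)=\rho t+vt^2/2$. For $x>0$,
$$\mathbb E[e^{tX_1}\mid X_0=x]=e^{at+\chi(t)x}.$$
Moreover, $0<\chi(t)<t$ on $(0,c)$, and

$$
c-\chi(t)=(c-t)(1+vt/2).\tag{4}
$$

Hence $W(x)=e^{cx/2}$ satisfies $PW\le W/2+b$, where $b=C+\mathbf 1_{x\le0}PW$ has bounded stationary mean. Iteration and stationarity give, for all $j$ and $B$,

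$$
\mathbb E[W(X_0)\wedge B]\le\mathbb E[(2^{-j}W(X_0))\wedge B]+2\,\mathbb Eb(X_0).
$$

Letting $j\to\infty$ and then $B\to\infty$ proves the first claim.

Put $L(t)=\mathbb Ee^{tX_0}$. It is bounded on $[0,c/2]$, and stationarity gives
$$L(t)\le e^{ac}L(\chi(t))+1+M,\qquad 0<t<c.$$
By (4), at most $C\log(C/(c-t))$ iterations of $\chi$ bring $t$ below $c/2$. Thus $L(t)\le C(c-t)^{-C}$. Now use $\mathbb P(S_0>s)\le s^{-t}L(t)\,\mathbb E|\xi_0|^{2t}$ with $t=c-1/\log s$.

(ii) Let $p(x,\cdot)$ and $\tilde p(x,\cdot)$ be the densities of $\mathcal N(a+\rho x,vx)$ and $\mathcal N(a+(2-\rho)x,vx)$. Completing the square gives

$$
p(x,y)=e^{ca}e^{-c(y-x)}\tilde p(x,y).\tag{5}
$$

Choose $m\le C\log\ell$ so that $y_j=\ell(2-\rho)^{j-m}$ satisfies $y_1\in[1,2)$. Let $I_j=[y_j,y_j+\sqrt{y_j}]$.

From $x\in(0,M]$, the event $\eta_1\in[0,1]$ puts $X_1$ in $[a,C]$. The next step is then a uniformly nondegenerate Gaussian step, so $\mathbb P(X_2\in I_1\mid X_0=x)\ge1/C$.

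For $x\in I_j$ and $y\in I_{j+1}$ we have $|y-a-(2-\rho)x|\le C\sqrt{y_j}$. Therefore $\tilde p(x,y)\ge1/(C|I_{j+1}|)$. Integrating over paths through these intervals and using (5), we see that the law of $X_{m+1}$ dominates $C^{-m}\ell^{-1/2}e^{-cy}\,dy$ on $I_m\supset[\ell,\ell+1]$. Take $d=m+1$. ∎

### 5.2 Proof of Theorem 1

Write $\psi_i=\psi_i(\vartheta)$ at the true parameter.

**Step 1: second moments.** Treating $\lambda<s\le3\lambda$ and $s>3\lambda$ separately in Definition 1 gives

$$
|g_j(s)|\le C(\log s)^j\mathbf 1_{s>\lambda},\qquad
|\psi_i|\le C(\log S_i)^2(1+Y_{i+1}^2)\mathbf 1_{S_i>\lambda}.\tag{6}
$$

We claim that

$$
\mathbb E|\psi_0|^2+\sum_{j=0}^2\mathbb Eg_j(S_0)^2\le\ell^C\nu_n.\tag{7}
$$

On $\{X_0\le0\}$ we have $S_0\le\xi_0^2$. This event contributes at most
$$C\,\mathbb E[(\log\xi_0^2)^4;\xi_0^2>\lambda]\;\mathbb E(1+Y_1^4)=O(n^{-1/2}).$$
The event $\{X_0>0\}$ contributes at most $C\,\mathbb E[Z^8;S_0>\lambda]$, where $Z=1+X_0^++\log^+S_0$. By Lemma 1(i), $Z$ has a bounded exponential moment. Hölder's inequality with exponent $\ell$ bounds this contribution by
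$$(C\ell)^8\,\mathbb P(S_0>\lambda)^{1-1/\ell}\le\ell^C\nu_n.$$

**Step 2: the estimating function.** Let $\mathcal G_i$ be generated by $(X_j)_{j\le i}$ and $(\xi_j)_{j<i}$, and put $e_i=X_{i+1}-a-\rho X_i$. By (3),

$$
\mathbb E[\psi_i\mid\mathcal G_i]=w(X_i)\,\mathbb E\big[(e_i,\ X_ie_i,\ e_i^2-vX_i)'\mid X_i\big].
$$

This vanishes when $X_i>0$. When $X_i\le0$ we have $w(X_i)\le1/n$, so its $\mathbb L_2$ norm is $O(1/n)$ by A2.

The variable $\psi_i^\circ=\psi_i-\mathbb E[\psi_i\mid\mathcal G_i]$ is $\mathcal G_{i+2}$-measurable. These variables are therefore uncorrelated at lags two and more. By (7) and Markov's inequality, with high probability,

$$
|\mathbf P_n\psi|\le\ell^C\sqrt{\nu_n/n}.\tag{8}
$$

**Step 3: visits to the level $\ell$.** Let $B=\lceil\ell\rceil\ge d$, and form $J=\lfloor n/(2B)\rfloor$ consecutive time intervals of length $2B$. Call one *good* if its first half contains a visit to $(0,M]$. By A3 and Markov's inequality, at least $J/2$ are good with probability at least $1-2M/B$.

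Fix an interval $I\subset[\ell,\ell+1]$ of length $1/3$. In each good time interval, record whether the chain is in $I$ exactly $d$ steps after the first such visit. Given the past at that visit, this has probability at least $\ell^{-C}\nu_n$, by Lemma 1(ii).

Subtracting these conditional probabilities from the indicators gives a martingale with variance at most $J$. Since $\sqrt J=o(J\ell^{-C}\nu_n)$, the chain visits $I$ at least $n\ell^{-C}\nu_n$ times with high probability.

Apply this to $I=[\ell,\ell+\frac13]$ and $I'=[\ell+\frac23,\ell+1]$. For $x\in I$, $x'\in I'$ and a unit vector $(t_1,t_2)$,

$$
(t_1+t_2x)^2+(t_1+t_2x')^2\ge1/(C\ell^2).
$$

Hence, with high probability, $\mathbf P_n[w(X_i)(1,X_i)'(1,X_i)]$ has smallest eigenvalue at least $\ell^{-C}\nu_n$. The same lower bound holds for $\mathbf P_n[X_iw(X_i)]$, whose negative terms have total expectation $O(1/n)$.

Conditionally on the hidden chain, the variables $g_j(S_i)-X_i^jw(X_i)$ are independent and centered. By (7), their averages have variance at most $\ell^C\nu_n/n$. Consequently, with high probability,

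$$
\lambda_{\min}(\hat V)\ge\ell^{-C}\nu_n.\tag{9}
$$

**Step 4: conclusion.** Let $\phi$ consist of the first two coordinates of $\mathbf P_n\psi$. The contrast is quadratic, with gradient $-2\phi$ at the true value and Hessian $2\hat G$. This gives the exact identity

$$
\hat V(\hat\vartheta_n-\vartheta)=\mathbf P_n\psi-(0,0,\phi'\hat G^{-1}\phi)'.\tag{10}
$$

By (8) and (9), the last term has norm at most $\ell^C/n$, and $|\hat\vartheta_n-\vartheta|\le\ell^C(n\nu_n)^{-1/2}$. The map $\vartheta\mapsto\theta$ is Lipschitz near the compact parameter set, which completes the proof. ∎

### 5.3 Proof of Theorem 2

**Step 1: a martingale approximation.** Put

$$
D_i=\mathbb E[\psi_i^\circ\mid\mathcal G_{i+1}]+\psi_{i-1}^\circ-\mathbb E[\psi_{i-1}^\circ\mid\mathcal G_i],\qquad \Omega_n=\mathbb E D_1D_1'.
$$

Then $D_i$ is $\mathcal G_{i+1}$-measurable and $\mathbb E[D_i\mid\mathcal G_i]=0$. By (6), every moment of $\psi_i$ and $D_i$ is bounded in $n$. The difference $\psi_i^\circ-D_i$ telescopes, so

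$$
\sum_{i\le n}\psi_i=\sum_{i\le n}D_i+O_{\mathbb P}(1).
$$

For the same reason, $(D_i)$ and $(\psi_i^\circ)$ have the same long-run covariance. Thus

$$
\Omega_n=\mathbb E[\psi_1\psi_1'+\psi_1\psi_2'+\psi_2\psi_1']+O(1/n).
$$

**Step 2: nondegeneracy.** Fix $t\in\mathbb R^3$. Condition on $\mathcal G_i$ and $\xi_i$, with $X_i=x\in[\ell,\ell+1]$. Then $t'D_i$ is a quadratic polynomial in $\eta_{i+1}$, with variance

$$
vx\,(s_1g_0+s_2\bar g)^2+2(vxt_3g_0)^2,
$$

where
$$\bar g=g_1-\ell g_0,\qquad s_1=t_1+\ell t_2+2\rho(x-\ell)t_3,\qquad s_2=t_2-2\rho t_3.$$

As functions of $S_i/\lambda=e^{x-\ell}\xi_i^2/2$, both $g_0$ and $\bar g$ are independent of $n$. They are linearly independent, since $g_0\to1$ and $\bar g\to\infty$ at infinity. The densities of $S_i/\lambda$ for $x\in[\ell,\ell+1]$ are bounded below by a common positive function. Averaging over $\xi_i$ therefore gives at least
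$$(s_1^2+s_2^2+t_3^2)/C\ge|t|^2/(C\ell^2).$$
By A3 and Lemma 1(ii), $\mathbb P(X_i\in[\ell,\ell+1])\ge\ell^{-C}\nu_n$. Hence $\lambda_{\min}(\Omega_n)\ge n^{-o(1)}$.

**Step 3: the limit.** The process $(X_i,\xi_i)$ has the same mixing rate as $(X_i)$. Each of $D_i$ and $\psi_i$ depends on at most three consecutive coordinates of it. Davydov's inequality $|\operatorname{Cov}(F,F')|\le8\alpha^{1/2}\|F\|_4\|F'\|_4$ (see Doukhan, 1994) gives, for some $\epsilon'>0$,

$$
\mathbf P_nD_iD_i'=\Omega_n+O_{\mathbb P}(n^{-\epsilon'}),\qquad
\hat\Omega=\Omega_n+O_{\mathbb P}(n^{-\epsilon'}).
$$

For the second relation we also use Theorem 1 and the fact that $\psi_i(\cdot)$ is a polynomial whose coefficients have bounded moments.

For a unit vector $t$, the martingale differences $Z_{ni}=n^{-1/2}t'\Omega_n^{-1/2}D_i$ thus satisfy $\sum_iZ_{ni}^2\to1$ in probability and $\sum_i\mathbb EZ_{ni}^4\to0$. These two conditions imply $\sum_iZ_{ni}\to\mathcal N(0,1)$ in law (Hall and Heyde, 1980, Theorem 3.2). Finally, $\hat\Omega^{-1/2}\Omega_n^{1/2}\to I_3$ in probability, and (10) concludes the proof. ∎

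### 5.4 Proof of Theorem 3

**Lemma 2.** Let $N\ge1$ and $u_i=-\log(1+i/N)$ for $0\le i\le N$. There are continuous functions $\gamma_i$ on $(0,\infty)$, with $\sum_i|\gamma_i(x)|\le8^N$, such that $\tilde f_x=\sum_i\gamma_i(x)f_{u_i}$ satisfies

$$
(1-2^{-N})\mathbf 1_{s\le N/4}\,f_x(s)\le\tilde f_x(s)\le f_x(s)\qquad\text{for all }x,s>0 .
$$

*Proof.* Put $\alpha=N(1-e^{-x})\in(0,N)$ and $y=1-e^{-s/(2N)}$. Then

$$
f_x(s)=e^{-x/2}f_0(s)(1-y)^{-\alpha}=e^{-x/2}f_0(s)\sum_{m\ge0}\binom{\alpha+m-1}{m}y^m .
$$

The $m$-th coefficient lies in $[0,2^{N+m-1}]$. Define $\tilde f_x$ by keeping the terms with $m\le N$, so that $0\le\tilde f_x\le f_x$. If $s\le N/4$, then $y\le1/8$, and the relative error is at most $\sum_{m>N}2^{N+m-1}8^{-m}\le2^{-N}$.

Now expand each $y^m$ and use $f_0(s)e^{-is/(2N)}=(1+i/N)^{-1/2}f_{u_i}(s)$. The resulting coefficients have absolute sum at most $\sum_{m\le N}2^{N+m-1}2^m\le8^N$. ∎

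Set $\delta=\delta_n=n^{-1/2+o(1)}$, $k=\lceil\ell^2\rceil$ and $N=\lfloor\log n/(20k)\rfloor$. Then $8^{Nk}\le n^{1/9}$ and $N/4\ge\ell^{-3}\log n$.

**Step 1: imitating excursions.** Call $(\tau,S_1,\dots,S_\tau,z)$ the *record* of an excursion. Its density is

$$
F_t=\int Q_t(\mathbf x)\prod_{j\le\tau}f_{x_j}(s_j)\,dx_2\cdots dx_\tau .
$$

Define $\tilde F_t$ by the same formula, with $\mathbf 1_{\tau\le k}\prod_j\tilde f_{x_j}(s_j)$ in place of the product. Lemma 2 gives $0\le\tilde F_t\le F_t$.

For a word $\mathbf i\in\{0,\dots,N\}^\tau$ with $\tau\le k$, put

$$
h(\mathbf i,z)=\int(Q_\delta-Q_0)(\mathbf x)\prod_{j\le\tau}\gamma_{i_j}(x_j)\,dx_2\cdots dx_\tau .
$$

Let $\|h\|_1=\sum_{\mathbf i}\int|h(\mathbf i,z)|\,dz$, summed over all these words. By B2, $\|Q_\delta-Q_0\|_1\le C\delta$, so

$$
\|h\|_1\le C\delta\,8^{Nk}\le n^{-1/3}.\tag{11}
$$

Let $h^\pm$ be the positive and negative parts of $h$. On records with a given $\tau\le k$, set
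$$\Phi^\pm=\sum_{\mathbf i\in\{0,\dots,N\}^\tau}h^\pm(\mathbf i,z)\prod_{j\le\tau}f_{u_{i_j}}(s_j),$$
and set $\Phi^\pm=0$ when $\tau>k$. By construction,

$$
\tilde F_0+\Phi^+=\tilde F_\delta+\Phi^- .\tag{12}
$$

**Step 2: the remaining information.** Removing a common nonnegative summand from two densities can only increase their Hellinger distance. By (12),

$$
\mathcal H^2:=\int\Big(\sqrt{F_0+\Phi^+}-\sqrt{F_\delta+\Phi^-}\Big)^2
\le\int\Big(\sqrt{F_0-\tilde F_0}-\sqrt{F_\delta-\tilde F_\delta}\Big)^2 .
$$

Put $\varphi(\mathbf x)=1-\mathbf 1_{\tau\le k}\prod_j\int\tilde f_{x_j}\in[0,1]$. Apply the reverse triangle inequality in the $\mathbb L_2$ space with the nonnegative weight $\prod_jf_{x_j}-\mathbf 1_{\tau\le k}\prod_j\tilde f_{x_j}$, and then integrate over records. Together with Cauchy–Schwarz in $t$, this gives

$$
\mathcal H^2\le\int\big(\sqrt{Q_\delta}-\sqrt{Q_0}\big)^2\varphi\le\frac{\delta^2}4\sup_t\mathbb E_t[U_t^2\varphi].
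$$

By Lemma 2 and B1,

$$
\mathbb E_t\varphi\le\mathbb P_t(\tau>k)+k2^{-N}+\mathbb P_t\Big(\max_{j\le\tau}S_j>N/4\Big)\le2q_n .
$$

Hölder's inequality with exponent $\log(1/q_n)$ and B2 yield $\mathbb E_t[U_t^2\varphi]\le Cq_n\log^4(1/q_n)$. Therefore $n\mathcal H^2\to0$.

Both $F_0+\Phi^+$ and $F_\delta+\Phi^-$ have mass at least one. Normalizing them projects their square roots onto the unit ball of $\mathbb L_2$, which does not increase $\mathcal H$. The $n$-fold products of the normalized densities are thus at total variation distance at most $\sqrt n\,\mathcal H\to0$.

**Step 3: the two rules.** For each word $\mathbf i$ and position $j$, choose a point $e_{\mathbf i,j}\in[u_{i_j}-n^{-2},u_{i_j}]$, with all these points distinct. They form a finite set $\mathcal E\subset[-1,0]$. Put $\mathcal A=(-\infty,0]\setminus\mathcal E$. Define $K_n^\pm$ as follows.

- From $\mathcal A$, go to $a$ with probability $1/(1+\|h^\pm\|_1)$, and to $e_{\mathbf i,1}$ with probability $\int h^\pm(\mathbf i,z)\,dz/(1+\|h^\pm\|_1)$.
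- From $e_{\mathbf i,j}$, go to $e_{\mathbf i,j+1}$, unless $j$ is the last position of $\mathbf i$.
- From the last position, draw $z\le0$ with density proportional to $h^\pm(\mathbf i,\cdot)$. For a word of zero mass, go to $-2$.

Use $K_n^+$ with $t=0$ and $K_n^-$ with $t=\delta$. Both chains regenerate on $\mathcal A$, since a variable with a density avoids $\mathcal E$ almost surely. The paths between regenerations are i.i.d. *blocks*. Each block is an excursion or a detour through $\mathcal E$, and it ends in $\mathcal A$.

By B1 and (11), block lengths have bounded second moments. Each chain therefore has a unique stationary law, given by the cycle formula

$$
\mathbb EF(X_0)=\frac{\mathbb E\sum_{x\in\text{block}}F(x)}{\mathbb E(\text{block length})}.\tag{13}
$$

Define the record of a detour in the same way as that of an excursion. Since $\|f_u-f_{u'}\|_1\le C|u-u'|$, the record of a block has the normalized law of Step 2, up to $Ckn^{-2}$ in total variation. Hence the laws of $n$ successive records under the two hypotheses are at distance $o(1)$.

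**Step 4: the initial segment.** A stationary path consists of an initial segment, ending at the first visit to $\mathcal A$, followed by independent blocks. The law of this segment is given by (13), with the sum taken over the terminal segments of a block.

The two laws of a hidden block are at total variation distance $O(n^{-1/3})$. By Cauchy–Schwarz and the bound on second moments of lengths, the two laws of the initial segment are at distance $O(n^{-1/6})$.

Finally, $(R_1,\dots,R_{n+1})$ is obtained from the initial segment and $n$ records by the same randomization under both hypotheses. One adds the missing observation noises and independent signs. This proves the theorem. ∎

### 5.5 Proof of Theorem 4

Consider the curve $\theta_t=(e^t\kappa_0,e^{-t}\mu_0,e^t\sigma_0^2)$, which lies in $\Theta$ for $0\le t\le t_0$ with $t_0$ small. Both $a$ and $c$ are constant along it. All bounds below are uniform in $t$.

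**Step 1: assumption B1.** Kill the chain when it leaves $(0,\infty)$. With $\rho'=(1+\rho)/2$, we have $\mathbb E[X_1^+\mid X_0=x]\le\rho'x+C_1$ for $x>0$. Put $x_*=4C_1/(1-\rho')$.

As in Lemma 1(ii), a chain started in $(0,x_*]$ is killed within two steps with probability at least some $\epsilon>0$. Let $D=4C_1/\epsilon$ and $W(x)=x+D$. Then

$$
\mathbb E[W(X_2);X_1,X_2>0\mid X_0=x]\le\rho'x+2C_1+D(1-\epsilon\mathbf 1_{x\le x_*}).
$$

The right side equals $\rho'x+D(1-\epsilon/2)$ for $x\le x_*$. It is at most $W(x)-(1-\rho')x/2$ for $x>x_*$. In both cases it is at most $(1-1/C)W(x)$. Iterating proves B1.

**Step 2: assumption B2.** By B1, the chain with the absorption rule has a stationary law. Lemma 1(i) applies to it with $M=e^{ca}$, and (13) gives

$$
\mathbb E_t\sum_{j\le\tau}e^{cx_j/2}\le C,\qquad
\mathbb P_t\Big(\max_{j\le\tau}S_j>s\Big)\le Cs^{-c}(\log s)^C.\tag{14}
$$

Wald's identity gives $\mathbb E_t\sum_{j\le\tau}e^{\eta_{j+1}^2/4}=\sqrt2\,\mathbb E_t\tau$. Thus both $\tau$ and
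$$Z=1+\max_{j\le\tau}x_j+\max_{j\le\tau}\eta_{j+1}^2$$
have bounded exponential moments. The score is

$$
U_t=\sum_{j\le\tau}\Big(\frac{\eta_{j+1}^2-1}2-(1-\rho)\sqrt{x_j/v}\;\eta_{j+1}\Big).
$$

Hence $|U_t|\le C\tau Z$, which proves B2. For the scale family of Section 4.1, the score is $\sum_{j\le\tau}(\eta_{j+1}^2-1)$, so B1 and Wald's identity suffice.

By (14), Theorem 3 applies with $q_n=\ell^C\nu_n$. This gives $\delta_n\ge r_n(\theta_0)\ell^{-C}$.

**Step 3: the two laws belong to $\mathcal M$.** The rules $K_n^\pm$ never jump above $a$, so the first part of A2 holds for $M\ge e^{ca}$.

For the fourth moment, use (13). The last state of an excursion satisfies $|z|\le\sqrt{vx_\tau}\,|\eta_{\tau+1}|\le CZ$. Excursions therefore contribute at most $C\,\mathbb E_t[\tau Z^4]\le C$. Detours contribute at most

$$
k\|h\|_1+8^{Nk}\delta_n\sup_t\mathbb E_t[z^4|U_t|]=o(1).
$$

For $M\ge a$, the time $T$ is at most the length of the initial segment plus the total length of the detours before the first excursion. The expectation of this sum is at most $C+(k+1)\|h\|_1$. So A2 and A3 hold for a constant $M$ independent of $n$.

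**Step 4: conclusion.** Each coordinate of $\theta_{\delta_n}$ differs from that of $\theta_0$ by at least $\delta_n/C$, and $r_n(\theta_{\delta_n})=r_n(\theta_0)$. The two laws of the observations are at total variation distance $o(1)$. Under one of them, any estimator of that coordinate therefore errs by at least $\delta_n/(2C)$ with probability at least $1/2-o(1)$. ∎
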